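\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\rs}{r_{\text{sum}}}

\begin{document}
\title{Real Interference Alignment on Prescribed Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Real interference alignment attains $K/2$ Degrees-Of-Freedom (DOF) on almost every constant $K$-user Gaussian Interference Channel (GIC), with constellations built from the channel gains. We ask how much of this survives when the input alphabet is fixed in advance. For almost all real gains, every compact alphabet of box dimension $\alpha$ supports $\alpha K/2$ DOF. For each $\alpha\in(0,1)$ there is such an alphabet on which no code exceeds this value by more than $O(\sqrt K)$, provided the cross gains are nonzero. Both bounds extend to constant-envelope signaling on the complex channel, whose DOF lies between $K/4$ and $K/4+\sqrt K/2+1$ for almost all gains. Real-valued inputs have the same single-user DOF, but are known to give $K/3$ on almost all complex channels with $K\ge3$. The converse turns Fourier decay of the alphabet into an entropy inequality that holds uniformly in the block length.
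\end{abstract}

\begin{IEEEkeywords}
Interference channels, interference alignment, constant envelope, Fourier decay, Salem sets.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{ligning} interference requires transmit signals with additive structure, and a transmitter cannot always produce such signals. When the inputs are limited only in power, the fully connected $K$-user GIC has at most $K/2$ DOF \cite{HN}. Cadambe and Jafar \cite{CJ} reached this value with varying gains. Motahari, Oveis-Gharan, Maddah-Ali, and Khandani \cite{RIA} reached it for almost all constant real gains, and their method extends to complex gains \cite{MA}.

Much is now known about the gains for which the theorem of \cite{RIA} holds. It fails for nonzero rational gains when $K\ge3$ \cite{EO}. Information dimension \cite{WSV} has led to explicit sufficient conditions \cite{SB,Gul}. In particular, it is enough that no direct gain lie in the field generated by the cross gains \cite{Gul}. In all of these results the designer is free to place the constellation points.

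This paper removes that freedom and confines every input symbol to a given set. The basic example is the circle, which models a transmitter with a saturated amplifier. A single user then has $1/2$ complex DOF \cite{Wyner}; see \cite{RC} for several antennas. The constellations of \cite{RIA} also carry only $1/2$ DOF each, so the circle has enough points for $K/2$. Likewise, a real alphabet of dimension $\alpha$ has enough points for $\min\{\alpha,1/2\}$ DOF per user. We show that half of the single-user DOF can be kept on any alphabet, and that no larger fraction can be guaranteed in large networks.

\begin{theorem}\label{main}
Let $K\ge2$ and let the channel gains be time invariant.
\begin{enumerate}
\item[(a)] For almost all complex gains, the total DOF of the $K$-user GIC with constant-envelope inputs satisfies
$$\frac K4\le \rs\le \frac K4+\frac{\sqrt K}{2}+1 .$$
\item[(b)] Let $0<\alpha<1$. For almost all real gains, every compact real alphabet of box dimension $\alpha$ has $\rs\ge\alpha K/2$. There is an alphabet of this dimension for which
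$$\rs\le \frac{\alpha K}{2}+\sqrt{\frac{\alpha K}{2}}+1 .$$
\end{enumerate}
Both upper bounds hold for arbitrary codes, on every channel whose cross gains are nonzero.
\end{theorem}

\begin{remark}\label{flat}
The closest earlier result we know of concerns a flat alphabet. A complex channel with real-valued inputs is a real channel with one transmit and two receive antennas per user. By \cite{GMK}, it has $K/3$ complex DOF for $K\ge3$ and almost all gains. A line and a circle give the same DOF to a single user, but their DOF per user tend to $1/3$ and $1/4$, respectively. The bound \eqref{general} below is smaller than $K/3$ for all $K\ge37$.
\end{remark}

\begin{remark}
Theorem \ref{main} determines the limit of the DOF per user. It does not determine the DOF for a fixed $K$, and we do not know whether the term of order $\sqrt K$ is needed.
\end{remark}

\section{Alignment on a Prescribed Alphabet}
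The proof rests on three ideas:
\begin{enumerate}
\item Pruning an oversized aligned constellation.
\item Using Fourier decay to limit the inputs that aligned interference can absorb.
\item Choosing a separate resolution for each channel use.
\end{enumerate}
We illustrate each of them on the circle. The examples are motivation only; the proofs are in Section \ref{proofs}.

Scale the inputs to have modulus one, so that the noise has size $\delta=P^{-1/2}$ and a receiver resolves about $\delta^{-2}$ cells. Take a constellation of $\delta^{-w}$ points whose interference also occupies about $\delta^{-w}$ cells. After a random translation, about $\delta^{-(w-1)}$ of the points are within $\delta$ of the circle, and we discard the others. The interference leaves room for $\delta^{-(2-w)}$ desired points. The two counts agree at $w=3/2$, where each user has $1/4$ DOF. Selecting points by a random translation is a standard averaging device; see, e.g., \cite{Loeliger}.

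Could a better constellation have more points near the circle? Let $A$ be an evenly spread set of $\delta^{-w}$ interference cells, and let $\Phi(x)$ be the fraction of $A$ that stays in $A$ under translation by $x$. An aligned input needs $\Phi$ to be large. The Fourier transform of the uniform measure on the circle decays like $|\xi|^{-1/2}$, so the average of $\Phi$ over a circle is at most about $\delta^{2-w}+\delta^{1/2}$. Hence $\Phi$ is large on at most about $\delta^{-(w-1)}+\delta^{-1/2}$ arcs of length $\delta$, which again limits a user to $1/4$ DOF. This one-letter estimate is the argument that Falconer used for distance sets \cite{Falconer}. Real alphabets with comparable decay are called Salem sets. We use the following version, which extends a construction of {\L}aba and Pramanik \cite{LP}.

\begin{theorem}[Chen {\cite[Theorem 2]{Chen}}]\label{salem}
For each $0<\alpha<1$ there is a probability measure $\sigma$ on a compact set $\X\subset\mathbb R$ with the following properties. First, $\sigma(I)$ is comparable to $|I|^\alpha$ for all intervals $I$ centered in $\X$ with $|I|<1$. Second, $|\hat\sigma(\xi)|\le C|\xi|^{-\alpha/2}\log^{1/2}|\xi|$ for $|\xi|\ge2$.
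\end{theorem}

For a block code, the interference need not be evenly spread. If all users repeat each symbol twice, it lies in a subspace. If they use arcs of length $\sqrt\delta$, it is concentrated, and the arcs are straight at the noise level. A code may mix such devices over time, and the resulting structure may look different at each receiver. We therefore let the resolution vary from one channel use to the next, and refine it until it nearly suits all receivers. After fewer than $T$ refinements the mismatch costs $O(K/T)$ DOF, while each refinement costs $O(1)$. This is the source of the term $\sqrt K$.

We now state the two general results. Let $\F$ be $\mathbb R$ or $\mathbb C$, let $d\in\{1,2\}$ be its real dimension, and let the alphabet $\X$ be a compact subset of the closed unit ball of $\F$.

\begin{theorem}\label{lower}
Suppose that $\X$ has lower box dimension $\alpha$, and that no direct gain belongs to the field generated over $\mathbb Q$ by the cross gains. Then $\rs\ge \alpha K/(2d)$.
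\end{theorem}

When $\X=[-1,1]$, this is the known result of \cite{RIA,Gul}.

\begin{theorem}\label{upper}
Let $K\ge2$ and $0<2\gamma\le\alpha\le d$. Suppose that all cross gains are nonzero, and that $\X$ carries a probability measure $\sigma$ satisfying the following conditions for some constant $C$.
\begin{description}
\item[C1] $C^{-1}\rho^\alpha\le\sigma(B(x,\rho))\le C\rho^\alpha$ for all $x\in\X$ and $0<\rho\le1$.
\item[C2] $|\hat\sigma(\xi)|\le C(1+|\xi|)^{-\gamma}$ for all $\xi\in\F$.
\end{description}
Put $D=(\alpha-\gamma)K/d$. Then, for every integer $1\le T\le K$,
\begin{equation}\label{general}
\rs\le D+\frac{D}{2T}+\frac T2+\frac\gamma d-\frac14 .
\end{equation}
In particular, $\rs\le D+\sqrt D+1$.
\end{theorem}

\section{Proof of the Main Theorem}\label{proofs}

\subsection{System Model}
After division by $\sqrt P$, Receiver $j$ observes
\begin{equation}
y_j=\sum_{i=1}^K h_{ji}x_i+\delta z_j,\qquad x_i\in\X,\quad \delta=P^{-1/2}.
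\end{equation}
The noise $z_j$ is standard Gaussian on $\F$ and independent over time. The gains $h_{ji}\in\F$ are constant and known to all nodes. We call $h_{jj}$ a direct gain and $h_{ji}$, $i\ne j$, a cross gain. Each transmitter has an independent uniform message for its own receiver. Let $C_{\text{sum}}(P)$ be the sum capacity for vanishing average error probability. The total DOF $\rs$ refers to
$$\frac{C_{\text{sum}}(P)}{(d/2)\log P}=\frac{C_{\text{sum}}(P)}{d\log(1/\delta)},\qquad P\to\infty.$$
Our lower bounds hold for the lower limit of this ratio, and our upper bounds for its upper limit.

Logarithms are to base two. We identify $\mathbb C$ with $\mathbb R^2$, write $\xi\cdot x$ for the real inner product, and put $e(s)=\exp(2\pi\sqrt{-1}\,s)$ and $\hat\sigma(\xi)=\int e(-\xi\cdot x)\,d\sigma(x)$. The letter $C$ denotes constants that are independent of the power, the block length, and the code.

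\subsection{Arbitrary Alphabets: $\text{DOF}=\frac{\alpha K}{2d}$ is Achievable}
We prove Theorem \ref{lower}. We may assume $\alpha>0$. Fix $0<\epsilon<\alpha/8$, on which the constants of this subsection may depend, and let $\delta$ be small. By the definition of lower box dimension, the $\delta$-neighborhood of $\X$ contains a measurable set $E$ of volume $\delta^{d-\alpha+\epsilon}$.

\emph{The aligned constellation.} Consider the integer polynomials in the cross gains that have degree at most $r$ and whose coefficients have absolute sum at most $(2K)^r$. Let $\U_r$ be the set of their values. Then $\U_r\subseteq\U_{r+1}$ and
\begin{equation}\label{align}
\sum_{i\ne j}h_{ji}(\U_r-\U_r)\subseteq\U_{r+1}\qquad\text{for all }j.
\end{equation}
We have $|\U_0|=3$, and $\log|\U_r|$ grows at most polynomially in $r$. Hence some $r$ satisfies $\log|\U_{r+1}|\le(1+\epsilon)\log|\U_r|$. These sets are a variant of the monomial constellations of \cite{RIA}, and the growth argument is that of \cite[Lemma 1]{Gul}.

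Fix this $r$. Let $J$ be the largest integer with $|\U_{r+1}|^J\le\delta^{-(d-\alpha/2)}$. Then $J\le C\log(1/\delta)$ and
\begin{equation}\label{size}
|\U_r|^J\ge C^{-1}\delta^{-(d-\alpha/2)+d\epsilon}.
\end{equation}
Draw $\theta_1,\ldots,\theta_J$ independently and uniformly from the unit ball of $\F$. Independently, draw $b$ uniformly from the ball of radius $2+J\max_{s\in\U_r}|s|$ about the origin. Write $\langle\theta,v\rangle=\sum_\ell\theta_\ell v_\ell$, and set
$$x(v)=b+\langle\theta,v\rangle,\qquad v\in\U_r^J.$$

\emph{Pruning.} Call $v$ admissible if $x(v)\in E$. Given $\theta$, this event has a probability $p$ that depends on neither $\theta$ nor $v$, and
\begin{equation}\label{prob}
p\ge C^{-1}\delta^{d-\alpha+\epsilon}/\log^d(1/\delta).
\end{equation}
Fix $v$ and condition on its being admissible. Then $\theta$ keeps its distribution and is independent of $x(v)$.

Put $\Delta=\delta\log(1/\delta)$. A \emph{conflict} for $v$ is a triple $(v',j,w)$, with $v'\in\U_r^J\setminus\{v\}$ and $w\in\U_{r+1}^J$, such that $f=v'-v$ satisfies
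\begin{equation}\label{conflict}
\langle\theta,f\rangle\in E-x(v),\qquad |\langle\theta,h_{jj}f+w\rangle|\le\Delta .
\end{equation}
The first condition says that $v'$ is admissible too.

Suppose that $f$ and $w$ are linearly independent over $\F$. Some minor $f_\ell w_{\ell'}-f_{\ell'}w_\ell$ is nonzero. It belongs to a finite set that does not depend on $\delta$, so it is bounded away from zero. It is also the determinant of the two linear forms in \eqref{conflict} with respect to $(\theta_\ell,\theta_{\ell'})$. These forms therefore have joint density at most $C$, and \eqref{conflict} has probability at most $C\delta^{d-\alpha+\epsilon}\Delta^d$. There are at most $K\delta^{-(2d-\alpha)}$ triples. A conflict of this kind thus occurs with probability at most $C\delta^\epsilon\log^d(1/\delta)$.

Otherwise $w=cf$, where $c$ belongs to a fixed finite subset of the field generated by the cross gains. By hypothesis $|h_{jj}+c|\ge1/C$, so \eqref{conflict} implies $|\langle\theta,f\rangle|\le C\Delta$. This event does not involve $w$ or $j$, and it has probability at most $C\Delta^d$. Summing over $v'$ gives at most $C\delta^{\alpha/2}\log^d(1/\delta)$.

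Both bounds tend to zero. By \eqref{size} and \eqref{prob}, we can therefore fix $\theta$ and $b$ so that the set $\mathcal G$ of admissible vectors without a conflict satisfies
$$|\mathcal G|\ge\tfrac12\,p\,|\U_r|^J\ge\delta^{-\alpha/2+4\epsilon}.$$

\emph{Decoding.} To send $v_i\in\mathcal G$, Transmitter $i$ uses a point of $\X$ within $\delta$ of $x(v_i)$. Consider two tuples in $\mathcal G^K$ with $v_j\ne v_j'$. By \eqref{align},
$$\sum_i h_{ji}\big(x(v_i')-x(v_i)\big)=\langle\theta,h_{jj}(v_j'-v_j)+w\rangle$$
for some $w\in\U_{r+1}^J$. As $v_j$ has no conflict, the two noiseless outputs at Receiver $j$ are at least $\Delta-C\delta$ apart. Since $\Delta/\delta\to\infty$, the receiver recovers $v_j$ with error probability $o(1)$. For independent uniform $v_i$, Fano's inequality gives $I(v_j;y_j)\ge(1-o(1))\log|\mathcal G|-1$. Random outer codes achieve these $K$ rates simultaneously. Each user obtains $(\alpha/2-4\epsilon)/d$ DOF, and letting $\epsilon\to0$ proves Theorem \ref{lower}.

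\subsection{Resolutions and Labels}
This subsection and the next three prove Theorem \ref{upper}. Fix a code of length $n$, with independent codewords $X_1,\ldots,X_K\in\X^n$ and channel outputs $Y_1,\ldots,Y_K$. Define
$$W_j=\sum_{i\ne j}h_{ji}X_i,\qquad S_j=h_{jj}X_j+W_j,\qquad W_{ji}=\sum_{i'\notin\{i,j\}}h_{ji'}X_{i'}.$$
For all $i$ and $j$, including $i=j$, the vector $W_{ji}$ is independent of $X_i$, and $W_j-W_{ji}$ is a function of $X_i$.

Let $L=\lceil\log(1/\delta)\rceil\ge2$ and $N=nL$. We write $a\lesssim b$ for $a\le b+Cn\log L$, and $a\approx b$ if also $b\lesssim a$.

\begin{definition}
A \emph{resolution} is a vector $k\in\{0,\ldots,L\}^n$. Resolutions are ordered coordinatewise, and $|k|=\sum_tk_t$. The finest one is $m=(L,\ldots,L)$. A \emph{$k$-cell} is a subset of $\F^n$ that is a product of half-open dyadic intervals (squares, if $d=2$) of sides $2^{-k_1},\ldots,2^{-k_n}$. The $k$-cell containing $V$ is denoted by $[V]_k$.
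\end{definition}

We use the following counting facts throughout.
\begin{itemize}
\item For $k\le k'$, a $k$-cell contains $2^{d(|k'|-|k|)}$ cells of resolution $k'$. By C1, at most $C^n2^{\alpha(|k'|-|k|)}$ of them meet $\X^n$.
\item The vectors defined above have bounded coordinates, so each ranges over at most $C^n2^{d|k|}$ cells of resolution $k$.
\item If $h$ is a bounded scalar, then $[V]_k$ and $[V']_k$ leave at most $C^n$ possibilities for $[V+hV']_k$.
\end{itemize}

If $V$ has finitely many values and $Z$ is an independent noise vector, then $I(V;V+\delta Z)\approx H([V]_m)$. Indeed, $I(V;V+\delta Z\mid[V]_m)\le Cn$ because an $m$-cell has sides at most $\delta$. Also $H([V]_m\mid[V+\delta Z]_m)\le Cn$, because the integer offset between these two cells has bounded second moment in each coordinate. Since $I(X_j;Y_j)=I(S_j;S_j+\delta Z)-I(W_j;W_j+\delta Z)$, we obtain the standard bounds
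\begin{equation}\label{rate}
I_j:=I(X_j;Y_j)\lesssim H([S_j]_m)-H([W_j]_m)\lesssim H([X_j]_m).
\end{equation}

For a cell $c$, let $p_V(c)=\Pr(V\in c)$. For resolutions $k$ and $u\le v$, define the random variables
\begin{align}
\iota_V(k)&=-\log p_V([V]_k),\nonumber\\
\psi_V(k)&=(d-\gamma)|k|-\iota_V(k),\label{score}\\
g_V(u,v)&=\max_{u\le k\le v}\psi_V(k)-\psi_V(v).\nonumber
\end{align}
Note that $0\le g_V(u,v)\le\iota_V(v)\le\iota_V(m)$ and $\E\,\iota_V(m)=H([V]_m)$.

The resolutions that we choose will depend on the transmitted codewords. Call a function $U$ of $(X_1,\ldots,X_K)$ a \emph{label} if $H(U)\lesssim0$. A bounded number of resolutions and user indices form a label, since there are only $(L+1)^n$ resolutions. Conditioning on a label changes an entropy by at most $Cn\log L$. Even when $V$ or $k$ is selected by a label, $p_V$ always refers to the unconditional distribution of the selected vector.

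\begin{lemma}\label{labels}
Suppose that a label $U$ determines a resolution $k$ and an index $j$. Then, for each fixed $i$,
\begin{align}
\E\,\iota_{W_j}(k)&\approx H([W_j]_k\mid U),\label{l1}\\
\E\,\iota_{W_{ji}}(k)&\approx H([W_{ji}]_k\mid X_i,U)\approx H([W_j]_k\mid X_i,U).\label{l2}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $(V,X)$ be $(W_j,\text{a constant})$ or $(W_{ji},X_i)$. For each value $\omega$ of $U$, the function $p_V$ is a fixed probability distribution on the $k$-cells. Gibbs' inequality gives
\begin{equation}\label{gibbs}
H([V]_k\mid X,U=\omega)\le\E[\iota_V(k)\mid U=\omega].
\end{equation}
For each fixed $j$, the vectors $V$ and $X$ are independent. Therefore
$$\Pr(X=x,\,U=\omega,\,[V]_k=c)\le\Pr(X=x)\,p_V(c).$$
It follows that $H(X,U,[V]_k)\ge H(X)+\E\,\iota_V(k)$, and so $H([V]_k\mid X,U)\ge\E\,\iota_V(k)-H(U)$. The last relation in \eqref{l2} holds because $(X_i,U)$ determines $W_j-W_{ji}$.
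\end{IEEEproof}

\subsection{An Entropy Bound from Fourier Decay}
\begin{definition}
Let $u\le v$. A finite set $A$ of $v$-cells is \emph{$(u,g)$-thin} if, for every $k$ with $u\le k\le v$, each $k$-cell contains at most $2^{(d-\gamma)(|v|-|k|)+g}$ members of $A$.
\end{definition}

The next lemma is the only place where C2 is used. It allows different receivers to constrain one input over different ranges of resolution.

\begin{lemma}\label{fourier}
Let $0=u_0\le\cdots\le u_q$ be fixed resolutions, with $q\le K$, and let $\Lambda\subseteq\{1,\ldots,q\}$. For $l\in\Lambda$, let $h_l$ be a cross gain, and let $A_l$ and $B_l$ be sets of $u_l$-cells that are $(u_{l-1},g_l)$-thin and $(u_{l-1},g_l')$-thin, respectively. Let $M_l(x)$ count the pairs $(a,b)\in A_l\times B_l$ for which $a$ meets $b+h_lx$. If $X$ takes finitely many values in $\X^n$ and $M_l(X)\ge1$ for all $l\in\Lambda$, then
\begin{align*}
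H([X]_{u_q})\lesssim{}&(\alpha-\gamma)|u_q|+\gamma\sum_{l\notin\Lambda}\big(|u_l|-|u_{l-1}|\big)\\
&+\sum_{l\in\Lambda}\left(\frac{g_l+g_l'+\log|A_l|+\log|B_l|}{2}-\E\log M_l(X)\right).
\end{align*}
\end{lemma}
\begin{IEEEproof}
Choose $\lambda\ge1$ so that every cross gain has modulus in $[1/\lambda,\lambda]$. Fix an even Schwartz function $\chi\ge0$ on $\F$ such that $\chi(y)\ge1$ for $|y|\le2K\lambda^2$ and $\hat\chi$ is supported in the unit ball. A suitably scaled and dilated square of a real, even, band-limited Schwartz function will do. A \emph{$k$-box} is any translate of the set
$$\{\xi\in\F^n:\ |\xi_t|\le2K\lambda\,2^{k_t}\text{ for all }t\}.$$

\emph{Step 1: One test function for each $l$.} Fix $l\in\Lambda$, drop the index, and write $v=u_l$. Let $a^\circ$ denote the lower corner of a cell $a$. Define
$$\Phi(x)=\frac1{\sqrt{|A||B|}}\sum_{a\in A}\sum_{b\in B}\prod_{t=1}^n\chi\big(2^{v_t}(hx_t+b_t^\circ-a_t^\circ)\big).$$
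If $a$ meets $b+hx$, then $|hx_t+b^\circ_t-a^\circ_t|\le2\cdot2^{-v_t}$ for all $t$. As $2+\lambda\le2K\lambda^2$, we get
\begin{equation}\label{large}
\Phi(x')\ge\frac{M(x)}{\sqrt{|A||B|}}\qquad\text{if }|x'_t-x_t|\le2^{-v_t}\text{ for all }t.
\end{equation}
Put $F_A(\eta)=\sum_{a\in A}e(\eta\cdot a^\circ)$, and define $F_B$ similarly. By Fourier inversion, $\Phi(x)=\int e(\xi\cdot x)\,d\nu(\xi)$, where $\nu$ is the image under $\eta\mapsto\bar h\eta$ of the complex measure
$$2^{-d|v|}\prod_t\hat\chi(2^{-v_t}\eta_t)\,\frac{F_B(\eta)\overline{F_A(\eta)}}{\sqrt{|A||B|}}\,d\eta .$$
In particular, $|\xi_t|\le\lambda2^{v_t}$ on the support of $\nu$.

Let $u_{l-1}\le k\le v$, and let $Q$ be the preimage of a $k$-box under this map. If $\zeta$ is the center of $Q$, then $\prod_t\chi(2^{-k_t}(\eta_t-\zeta_t))\ge1$ on $Q$. Integrating $|F_A|^2$ against this weight gives
\begin{align*}
\int_Q|F_A|^2\,d\eta&\le2^{d|k|}\sum_{a,\tilde a\in A}\prod_t\big|\hat\chi\big(2^{k_t}(a_t^\circ-\tilde a_t^\circ)\big)\big|\\
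&\le C^n\,2^{d|k|}\,|A|\,2^{(d-\gamma)(|v|-|k|)+g}.
\end{align*}
The second line uses thinness: for a given $a$, the nonzero terms come from at most $3^{dn}$ cells of resolution $k$. The same estimate holds for $B$, with $g'$. Restore the index and put $G_l=(g_l+g'_l)/2$. The Cauchy--Schwarz inequality shows that every $k$-box $R$ satisfies
\begin{equation}\label{box}
|\nu_l|(R)\le C^n\,2^{G_l-\gamma(|u_l|-|k|)},\qquad u_{l-1}\le k\le u_l .
\end{equation}
For $l\notin\Lambda$, let $\Phi_l=1$, let $\nu_l$ be the unit mass at zero, and let $G_l=\gamma(|u_l|-|u_{l-1}|)$. Then \eqref{box} holds for these $l$ too.

\emph{Step 2: Averaging the product.} Let $\sigma^n$ be the product measure, and write $\xi=\xi^{(1)}+\cdots+\xi^{(q)}$. Then
$$\int\prod_l\Phi_l\,d\sigma^n\le\int\prod_t|\hat\sigma(\xi_t)|\;d|\nu_1|(\xi^{(1)})\cdots d|\nu_q|(\xi^{(q)}).$$
Let $k_t$ be the least nonnegative integer with $|\xi_t|\le K\lambda2^{k_t}$. The support condition gives $k\le u_q$. By C2, the integrand is at most $C^n2^{-\gamma|k|}$.

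We bound the mass of the tuples that produce a given $k$. Put $k^{(l)}=\min\{\max\{k,u_{l-1}\},u_l\}$, coordinatewise. If $k_t\ge u_{l,t}$, then $|\xi_t^{(l)}|\le\lambda2^{k_t^{(l)}}$. If $k_t<u_{l,t}$, then
$$\Big|\xi_t^{(l)}+\sum_{l'>l}\xi_t^{(l')}\Big|\le|\xi_t|+\sum_{l'<l}|\xi_t^{(l')}|\le2K\lambda\,2^{k^{(l)}_t}.$$
Thus $\xi^{(l)}$ lies in a $k^{(l)}$-box that depends only on $k$ and on $\xi^{(l+1)},\ldots,\xi^{(q)}$. Integrate over $\xi^{(1)},\xi^{(2)},\ldots$ in this order, applying \eqref{box} each time. Since $\sum_l(u_l-k^{(l)})=u_q-k$, the mass is at most $C^n2^{\sum_lG_l-\gamma(|u_q|-|k|)}$. Summing over $k$ yields
\begin{equation}\label{average}
\int\prod_l\Phi_l\,d\sigma^n\le C^n(L+1)^n\,2^{\sum_lG_l-\gamma|u_q|}.
\end{equation}

\emph{Step 3: Passing to entropy.} Let $\mu(x)=\prod_{l\in\Lambda}M_l(x)/\sqrt{|A_l||B_l|}$. For each value $c$ of $[X]_{u_q}$, choose a value $x_c\in c$ of $X$ that maximizes $\mu$. Consider the neighborhoods
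$$\{x:\ |x_t-x_{c,t}|\le2^{-u_{q,t}}\text{ for all }t\}.$$
By C1, each has $\sigma^n$-measure at least $C^{-n}2^{-\alpha|u_q|}$. By \eqref{large}, we have $\prod_l\Phi_l\ge\mu(x_c)$ on it. No point belongs to more than $3^{dn}$ of them. Together with Jensen's inequality, this gives
$$H([X]_{u_q})+\E\log\mu(X)\le\log\sum_c\mu(x_c)\lesssim\alpha|u_q|+\log\int\prod_l\Phi_l\,d\sigma^n.$$
The lemma now follows from \eqref{average}.
\end{IEEEproof}

\subsection{A Chain of Receivers}
We apply Lemma \ref{fourier} to the interference at a receiver, with and without one of its terms. The resulting loss is half the information that the interference reveals about that term. Because the inputs are independent, these losses add up to at most about $dN/2$, however many users there are.

\begin{lemma}\label{chain}
Fix $0\le q\le K$. Suppose that a label $U$ determines resolutions $0=u_0\le\cdots\le u_q$ and indices $j_1,\ldots,j_q$. Then
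$$\sum_{i=1}^KH([X_i]_{u_q}\mid U)\lesssim K\,\E\Big[(\alpha-\gamma)|u_q|+\sum_{l=1}^qg_{W_{j_l}}(u_{l-1},u_l)\Big]+\Big(\frac{qd}2+\gamma\Big)N .$$
\end{lemma}
\begin{IEEEproof}
For each $l$ and each $V\in\{W_{j_l},W_{j_l1},\ldots,W_{j_lK}\}$, append to $U$ the integers $\lceil\iota_V(u_l)\rceil$ and $\lceil g_V(u_{l-1},u_l)\rceil$. Also append a resolution that attains the maximum in $g_V(u_{l-1},u_l)$. The integers are nonnegative with mean at most $CN$, so each has entropy at most $C\log N\lesssim0$. The enlarged $U$ is therefore a label, and it suffices to prove the lemma for it.

Condition on $U=\omega$. For $V$ as above, let $A$ be the set of possible values of $[V]_{u_l}$, and let $s$ and $g$ be the two recorded integers. Every $a\in A$ has $p_V(a)\ge2^{-s}$, so $|A|\le2^s$. If $a$ lies in a $k$-cell $c$ with $u_{l-1}\le k\le u_l$, then \eqref{score} gives
$$p_V(a)\ge p_V(c)\,2^{-(d-\gamma)(|u_l|-|k|)-g}.$$
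Hence $A$ is $(u_{l-1},g)$-thin.

Fix a user $i$. For a given $l$, abbreviate $W=W_{j_l}$, $W'=W_{j_li}$, $u=u_{l-1}$, and $v=u_l$. Define
$$\beta_l(\omega)=\tfrac12\E\big[g_W(u,v)+g_{W'}(u,v)+\iota_W(v)+\iota_{W'}(v)\,\big|\,U=\omega\big]-H([W']_v\mid X_i,U=\omega).$$
Apply Lemma \ref{fourier} to the conditional distribution of $X_i$, with $\Lambda=\{l:j_l\ne i\}$ and $h_l=h_{j_li}$. Take $A_l$ and $B_l$ to be the sets of possible values of $[W]_v$ and $[W']_v$. For $l\in\Lambda$ we have $W=W'+h_lX_i$. Given $X_i=x$, every possible value of $[W']_v$ thus belongs to a pair counted by $M_l(x)$. It follows that $M_l(X_i)\ge1$ and
$$\E[\log M_l(X_i)\mid U=\omega]\ge H([W']_v\mid X_i,U=\omega).$$
The term of Lemma \ref{fourier} indexed by $l\in\Lambda$ is therefore at most $\beta_l(\omega)+2$. For $l\notin\Lambda$ we have $W=W'$, and $\beta_l(\omega)\ge0$ by \eqref{gibbs}. Averaging over $\omega$ gives
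\begin{equation}\label{oneuser}
H([X_i]_{u_q}\mid U)\lesssim\E\Big[(\alpha-\gamma)|u_q|+\gamma\sum_{l:\,j_l=i}\big(|u_l|-|u_{l-1}|\big)+\sum_{l=1}^q\beta_l(U)\Big].
\end{equation}

Next we remove $W'$ from $\beta_l$. Let $k$ be the recorded maximizer for $g_{W'}(u,v)$. By Lemma \ref{labels},
\begin{align*}
\E[\iota_{W'}(v)-\iota_{W'}(k)]&\approx H([W]_v\mid[W]_k,X_i,U)\\
&\le H([W]_v\mid[W]_k,U)\approx\E[\iota_W(v)-\iota_W(k)].
\end{align*}
Consequently $\E\,g_{W'}(u,v)\lesssim\E[\psi_W(k)-\psi_W(v)]\le\E\,g_W(u,v)$. Applying \eqref{l1} and \eqref{l2} to the other terms of $\beta_l$, we find
\begin{equation}\label{beta}
\E\,\beta_l(U)\lesssim\E\,g_W(u,v)+\tfrac12I(X_i;[W]_v\mid U).
\end{equation}
Finally, the independence of the inputs gives
$$\sum_iI(X_i;[W]_v\mid U)\le\sum_iI(X_i;[W]_v,U)\le H([W]_v,U)\lesssim dN .$$
Substitute \eqref{beta} into \eqref{oneuser} and sum over $i$. The middle terms of \eqref{oneuser} add up to $\gamma|u_q|\le\gamma N$, and the lemma follows.
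\end{IEEEproof}

\subsection{Alphabets with Fourier Decay: $\text{DOF}\le D+\sqrt D+1$}
For a resolution $u$, let $k_j(u)$ maximize $\psi_{W_j}(k)$ over $u\le k\le m$, with ties broken by a fixed rule. For each realization of the codewords, start from $u_0=0$ and do the following for $l=1,\ldots,T-1$. If some $j$ satisfies
$$|k_j(u_{l-1})|>|u_{l-1}|+N/T,$$
let $j_l$ be the least such $j$ and put $u_l=k_{j_l}(u_{l-1})$. Otherwise put $j_l=1$ and $u_l=u_{l-1}$. In both cases
\begin{equation}\label{zero}
g_{W_{j_l}}(u_{l-1},u_l)=0.
\end{equation}
Write $u=u_{T-1}$ and $k_j=k_j(u)$. Either the process has stalled or $|u|\ge N-N/T$. Hence
\begin{equation}\label{stall}
|k_j|-|u|\le N/T\qquad\text{for all }j.
\end{equation}
Let $U$ be the label that records all $j_l$, $u_l$, and $k_j$, and put
$$\Gamma_j=g_{W_j}(u,m)=\psi_{W_j}(k_j)-\psi_{W_j}(m).$$
We bound $\sum_jI_j$ in two ways, in which the $\Gamma_j$ appear with opposite signs.

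\emph{What the transmitters can send.} Fix $j$, and extend the chain by $j_T=j$ and $u_T=m$. Lemma \ref{chain}, together with \eqref{rate} and \eqref{zero}, gives
$$\sum_iI_i\lesssim K(\alpha-\gamma)N+K\,\E\Gamma_j+\Big(\frac{Td}2+\gamma\Big)N.$$
Averaging over $j$, we get
\begin{equation}\label{tx}
\sum_jI_j\lesssim K(\alpha-\gamma)N+\sum_j\E\Gamma_j+\Big(\frac{Td}2+\gamma\Big)N .
\end{equation}

\emph{What the receivers can resolve.} The counting facts give
$$H([S_j]_m)\lesssim H([X_j]_{k_j}\mid U)+H([W_j]_{k_j}\mid U)+d\,\E(N-|k_j|).$$
By \eqref{score},
$$\iota_{W_j}(k_j)-\iota_{W_j}(m)+d(N-|k_j|)=\gamma(N-|k_j|)-\Gamma_j .$$
Combining these with \eqref{rate} and \eqref{l1}, we obtain
\begin{align*}
I_j&\lesssim H([X_j]_{k_j}\mid U)+\E\big[\gamma(N-|k_j|)-\Gamma_j\big]\\
&\lesssim H([X_j]_u\mid U)+\E\big[\gamma(N-|u|)+(\alpha-\gamma)(|k_j|-|u|)-\Gamma_j\big].
\end{align*}
The second line uses the bound on the number of cells that meet $\X^n$. Sum over $j$, and apply Lemma \ref{chain} with $q=T-1$. Using \eqref{zero}, \eqref{stall}, and $\gamma\le\alpha-\gamma$, we get
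\begin{equation}\label{rx}
\sum_jI_j\lesssim K(\alpha-\gamma)N\Big(1+\frac1T\Big)-\sum_j\E\Gamma_j+\Big(\frac{(T-1)d}2+\gamma\Big)N .
\end{equation}

The average of \eqref{tx} and \eqref{rx} is
$$\frac1n\sum_jI_j\le dL\left(D+\frac D{2T}+\frac T2+\frac\gamma d-\frac14\right)+C\log L .$$
The right side depends on neither $n$ nor the code. By Fano's inequality it bounds $C_{\text{sum}}(P)$. Dividing by $d\log(1/\delta)$ and letting $P\to\infty$ proves \eqref{general}. Since $\gamma/d\le1/2$, the choice $T=\lceil\sqrt D\rceil$ gives $\rs\le D+\sqrt D+1$. This proves Theorem \ref{upper}.

\subsection{The Circle and the Real Line}
The field generated by the cross gains is countable. The hypothesis of Theorem \ref{lower} on the gains therefore holds for almost all real channels and for almost all complex channels. This gives both lower bounds of Theorem \ref{main}.

For the circle, let $\sigma$ be the uniform measure. It satisfies C1 with $\alpha=1$. Its Fourier transform is the Bessel function $J_0(2\pi|\xi|)$, so C2 holds with $\gamma=1/2$. Theorem \ref{upper} applies with $d=2$ and $D=K/4$, which proves part (a). With $T=3$, the bound \eqref{general} reads $7K/24+3/2$. This is less than $K/3$ for $K\ge37$, as stated in Remark \ref{flat}.

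For part (b), take the set of Theorem \ref{salem}, scaled to lie in $[-1,1]$. It satisfies C1, and so it has box dimension $\alpha$. It satisfies C2 for every $0<\gamma<\alpha/2$. Applying Theorem \ref{upper} with $d=1$ and letting $\gamma\to\alpha/2$ completes the proof of Theorem \ref{main}.

\end{document}
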